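# Modeling of Crude Oil Blending via Tanh Networks: Worst-Case Error Gain versus Width

Claude

*Autonomous unpublished manuscript*

***Abstract*—** A blending model has to be learned from noisy records that need not be random or persistently exciting. Li and Yu bounded the average error of a dead-zone learning law by the peak of a signal that contains a Taylor remainder. We give a different dead-zone law whose bound has no such remainder. The inputs lie in $[-1,1]^n$, and the reference is the best tanh network with $m$ hidden units and weights in a known box. The model is a tanh network with $M$ hidden units, fixed before each input arrives. For bounded outputs and each $1\le p<\infty$, the best $\ell^p$ gain of a deterministic law is infinite when $M<m$. When $M\ge m$, it lies between $1+p^{-1}e^{-C'M^{1/n}}$ and $1+Ce^{-cM^{1/n}}$. The law keeps the weights bounded and can also be tuned to tolerate outliers of any size. The constants are not explicit, and the law is far more expensive than backpropagation.

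***Keywords*—** Neural networks, dead zone, error gain, online learning, crude oil.

## I. Introduction

Refineries mix several crudes to reach a specified gravity, and the mixture deviates from the ideal mixing rule in a way that must be learned from data. Once a model is used to choose recipes, the next input depends on the current weights. A useful guarantee should therefore hold for every input sequence, for a model of fixed size that is available before the input is chosen.

Dead zones are a standard means of making adaptation robust [2]. Li and Yu [1] applied one to a network with one hidden layer. Their main theorem states that the weights are bounded and that
$$\limsup_{T\to\infty}\frac1T\sum_{k=1}^Te^2(k)\le(1+\kappa)^2\max_k\zeta^2(k),\tag{1}$$
where $\kappa$ bounds the squared size of the regressors. The signal $\zeta$ is the sum of the modeling error and a Taylor remainder. Thus the bound need not vanish when the plant is exactly a network, and one faulty sample can make it arbitrarily large. Backpropagation is locally $H^\infty$ optimal [3], while the globally optimal estimators of [4] are infinite-dimensional. Conditions for global convergence in a two-node network are studied in [5]. Freezing the hidden layer makes the linear theory [6] available, but it leaves an approximation error [7] that does not vanish with the disturbance.

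Online learning offers global results of another kind. The regret bounds for networks in [8] use randomized learners and grow with the horizon. Doron-Arad, Mehalel and Mossel [9] obtain horizon-free bounds for noise-free data, with predictors that need not be networks. For general totally bounded classes, their proper learner is shown to have loss tending to zero. They ask for noisy versions that are linear in the loss of the best model. For binary labels, Hanneke, Livni and Moran [10] determine when a single concept or a sparse vote can serve as the predictor. These results do not determine the gain attainable by a deterministic network model of a given width.

In this paper we study that gain for tanh networks with bounded inputs and a known box of reference weights. Theorem 1 replaces (1) by a horizon-free comparison with the true modeling error, under any prescribed nondecreasing Lipschitz criterion. It already applies when the model has the same width as the reference. Theorem 2 shows that, for the $\ell^p$ gains with bounded outputs, this width cannot be reduced and the exponent $M^{1/n}$ cannot be improved. In particular, no finite width attains gain one.

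## II. Crude Oil Blending

Let feed stock $i$ have flow rate $q_i$ and API gravity $a_i$. In the integrated model of [1], the gravity of the product is
$$a_f=\sum_{i=1}^4\frac{q_i}{q_f}a_i+\Delta,\tag{2}$$
where $q_f$ is the product flow and $\Delta$ is the unknown deviation from ideal mixing. The measured flows and gravities form the input $X(k)$. The output $y(k)$ is a measurement of either $a_f$ or $\Delta$.

After scaling, we assume
$$X(k)\in\mathcal X=[-1,1]^n .$$
We assume no statistical relation between $X(k)$ and $y(k)$. Analyzer noise, unmeasured feed properties and faulty records are all allowed. A bound on $y(k)$ is used only where it is stated.

## III. Modeling of Crude Oil Blending via Fixed-Width Neural Networks

Fix integers $n,m\ge1$ and numbers $B,R>0$. The reference networks are
$$f_\theta(x)=\sum_{j=1}^mv_j\tanh(w_j\cdot x),\qquad \theta=(v,w)\in\Theta=[-B,B]^m\times[-R,R]^{mn}.$$
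They have $P=m(n+1)$ parameters. The model is
$$\hat y(k)=V_k\tanh[W_kX(k)],\qquad V_k\in\mathbb R^{1\times M},\quad W_k\in\mathbb R^{M\times n}.\tag{3}$$
A *law of width $M$* is a deterministic rule that chooses $(V_k,W_k)$ from the data before time $k$. The errors of the model and of the reference are
$$e(k)=\hat y(k)-y(k),\qquad \mu_\theta(k)=f_\theta(X(k))-y(k).$$

The user chooses a nondecreasing $L$-Lipschitz criterion $\psi:[0,\infty)\to[0,\infty)$, where $L>0$, a tolerance $0<\lambda\le1$, and a dead-zone level $h\ge0$. Put
$$r=2LmB(1+nR).$$
The following law also uses two constants $\Gamma,K\ge1$, which are specified in Theorem 1.

**1) Weighting.** Halving all sides of $\Theta$ a total of $j$ times gives the cells of level $j$. Each cell has $2^P$ children. Suppose that $t-1$ samples $(x_\tau,y_\tau)$ have been stored, with $t=1$ initially. Put
$$\ell_\tau(\theta)=\psi(|f_\theta(x_\tau)-y_\tau|),\qquad j_t=\lceil2\log_2t\rceil,\qquad \eta_j=\frac{\lambda2^{j/2}}{4r}.$$
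For a cell $S$ of level $j_t$, let $\rho_t^S$ be the unit mass at its center. For a cell $S$ of level $j<j_t$, let
$$\rho_t^S=\sum_{S'}\pi_t(S')\rho_t^{S'},\qquad \pi_t(S')\propto\exp\Big(-\eta_j\sum_{\tau<t:\ j_\tau>j}\ell_\tau(S')\Big).\tag{4}$$
Here $\pi_t$ is a probability vector on the children $S'$ of $S$, and $\ell_\tau(S')=\int\ell_\tau\,d\rho_\tau^{S'}$. The distribution $\rho_t=\rho_t^\Theta$ has finitely many atoms.

**2) Selection.** By a fixed rule, choose a convex combination $\hat f$ of at most $\lfloor M/m\rfloor$ networks $f_\theta$, each an atom of $\rho_t$, such that
$$\psi\Big(\frac{|\hat f(x)-y|}{\Gamma}\Big)\le K\int\psi(|f_\theta(x)-y|)\,d\rho_t(\theta)\qquad\text{for all }x\in\mathcal X,\ y\in\mathbb R.\tag{5}$$
After padding with zero units, $\hat f$ is the model (3).

**3) Dead zone.** If $\psi(|e(k)|/\Gamma)\le h$, keep the model. Otherwise store $(x_t,y_t)=(X(k),y(k))$, increase $t$ by one, and repeat steps 1 and 2.

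Let $U_T$ be the set of times $k\le T$ at which a sample is stored.

***Theorem 1:*** There are constants $c,C>0$, depending only on $n,m,B,R$, with the following property. For $M\ge m$, set
$$\Gamma=1+Ce^{-cM^{1/n}},\qquad K=\begin{cases}1&\text{if }\psi\text{ is convex},\\ CM&\text{otherwise.}\end{cases}\tag{6}$$
Then step 2 is always possible. For all inputs in $\mathcal X$ and all real outputs, $\|V_k\|_1\le mB$ and the entries of $W_k$ lie in $[-R,R]$. Moreover, for every $T$ and every $\theta\in\Theta$,
$$\sum_{k\in U_T}\psi\Big(\frac{|e(k)|}{\Gamma}\Big)\le(1+\lambda)K\Big[\sum_{k=1}^T\psi(|\mu_\theta(k)|)+\frac{11Pr}{\lambda}\Big].\tag{7}$$
If $h=0$, the left side equals the sum over all $k\le T$.

The proof uses four lemmas. The first three concern selection, and the fourth concerns weighting.

Fix a point of $\mathbb C^d$, taken as the origin, and let $\mathcal O_d$ be the ring of holomorphic germs there, with $\mathcal O_0=\mathbb C$. A *family* is a set $\{F(\cdot,\xi):\xi\in\Xi\}$, where $\Xi$ is a compact subset of some $\mathbb C^q$ and $F$ is a $\mathbb C^s$-valued function holomorphic near $\{0\}\times\Xi$. A subset of $\mathcal O_d^s$ is *tame* if finitely many families cover it.

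Bounded sets of constants are tame. Finite unions and sets of components of tame sets are tame. So are sums and products of tame sets, as one sees by taking products of the parameter sets. By compactness, the members of a tame set are holomorphic and uniformly bounded on a common polydisc.

The next lemma follows the classical induction for Rückert's basis theorem [15], with uniform control of the coefficients. Normalizing by finitely many Taylor coefficients is a device from [13] and from the theory of Bautin ideals [14].

***Lemma 1:*** For every tame $\mathcal F\subset\mathcal O_d^s$ there are an integer $N$ and a tame $\mathcal Q\subset\mathcal O_d$ with the following property. Every finite nonempty set $G$ of constant multiples of members of $\mathcal F$ contains $g_1,\dots,g_N$, with repetitions allowed, such that each $g\in G$ has the form
$$g=\sum_{l=1}^NQ_lg_l,\qquad Q_l\in\mathcal Q.$$

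*Proof:* We use one observation twice. Suppose that $g_1,\dots,g_{N_1}\in G$, and assign to each $g\in G$ a remainder $g'=g-\sum_lQ_{g,l}g_l$ with coefficients in a fixed tame set. Suppose also that $N_2$ of these remainders generate all the remainders, with coefficients in a fixed tame set. Substitution then shows that $N_1+N_2$ members of $G$ generate $G$, with coefficients in a fixed tame set.

For $d=0$ and $s=1$, take a member of largest modulus. We proceed by induction on $d$ and, for each $d$, on $s$.

*From $(d,1)$ and $(d,s-1)$ to $(d,s)$.* Apply the scalar case to the first components. This gives $g_1,\dots,g_{N_1}\in G$ and remainders whose first component is zero. Each remainder is a constant multiple of
$$t_0F_0-\sum_{l=1}^{N_1}t_lQ_lF_l,\qquad F_l\in\mathcal F,\quad |t_l|\le1,$$
with the $Q_l$ in a fixed tame set. These expressions form a tame set that does not depend on $G$. Apply the case $(d,s-1)$ to their last $s-1$ components, and then use the observation.

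*From $(d-1,s)$ for all $s$ to $(d,1)$.* We may assume $G\ne\{0\}$. We first reduce to families that do not contain the zero germ.

Near a parameter $\xi_0$, write $F(z,\xi)=\sum_\alpha c_\alpha(\xi)z^\alpha$. The ring of germs at $\xi_0$ is Noetherian, so finitely many coefficients $c_{\alpha_1},\dots,c_{\alpha_J}$ generate all the others. Let $I$ be the ideal they generate in the local ring at $(0,\xi_0)$, and let $\mathfrak m$ be the maximal ideal. Truncating the series shows that $F\in I+\mathfrak m^i$ for every $i$. Krull's theorem, $\bigcap_i(I+\mathfrak m^i)=I$ [16], gives
$$F(z,\xi)=\sum_{j=1}^Jc_{\alpha_j}(\xi)H_j(z,\xi),$$
with all functions holomorphic near $\{0\}\times\Xi_0$, where $\Xi_0$ is a small closed ball about $\xi_0$.

Put $\tilde F(z,\xi,t)=\sum_jt_jH_j(z,\xi)$. Let $\tilde\Xi$ consist of those $(\xi,t)\in\Xi_0\times\mathbb C^J$ for which $\max_j|t_j|=1$ and, for every $j$, the coefficient of $z^{\alpha_j}$ in $\tilde F$ equals $t_j$. This set is compact, and its family contains no zero germ.

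If $\xi\in\Xi_0$ and $F(\cdot,\xi)\ne0$, take $t_j=c_{\alpha_j}(\xi)/\max_i|c_{\alpha_i}(\xi)|$. Then $(\xi,t)\in\tilde\Xi$, and $F(\cdot,\xi)$ is a constant multiple of $\tilde F(\cdot,\xi,t)$. Finitely many balls cover each parameter set. We may therefore assume that $\mathcal F$ is a finite union of families of nonzero germs.

After a linear change of coordinates, a nonzero germ does not vanish identically on the $z_d$-axis, and this persists for nearby parameters. By subdividing the parameter sets, we may assume that each family has one coordinate system in which this holds for all its members.

Take two of the families, $F$ and $F'$, possibly equal, and use the coordinates of the first. At each pair of parameters, the Weierstrass division theorem [15], applied in all the variables $(z,\xi,\xi')$, gives a local identity
$$F'(z,\xi')=Q(z,\xi,\xi')F(z,\xi)+\sum_{i<s'}R_i(z_1,\dots,z_{d-1},\xi,\xi')z_d^i$$
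with holomorphic $Q$ and $R_i$. By compactness, finitely many such identities suffice, and padding with zeros gives a common $s'\ge1$. The quotients thus lie in a tame subset of $\mathcal O_d$. For each of the finitely many coordinate systems, the vectors $(R_i)$ lie in a tame subset of $\mathcal O_{d-1}^{s'}$.

Write each $g\in G$ as $b_gF_g$ with $F_g\in\mathcal F$, and choose $g_1$ with $|b_{g_1}|$ largest. Dividing each $F_g$ by $F_{g_1}$ gives
$$g-\frac{b_g}{b_{g_1}}Q_g\,g_1=b_g\sum_{i<s'}R_{g,i}z_d^i.$$
The coefficients of $g_1$ lie in a fixed tame set, because $|b_g/b_{g_1}|\le1$. Apply the case $(d-1,s')$ to the vectors $b_g(R_{g,i})_i$. The resulting relations also hold for the polynomials on the right, and the observation completes the proof. ∎

***Lemma 2:*** There is an integer $N\ge1$, depending only on $n,m,B,R$, for which the following hold.

(a) Every finite nonempty collection $g_i(\theta)=b_i[f_\theta(x_i)-y_i]$, with $x_i\in\mathcal X$ and $b_i,y_i\in\mathbb R$, has members $g_{i_1},\dots,g_{i_N}$ such that
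$$\max_i|g_i(\theta)|\le N\max_{l\le N}|g_{i_l}(\theta)|\qquad(\theta\in\Theta).$$

(b) Let $D\ge1$ be an integer. For every finite nonempty collection $u_i=b_i(f_{\theta_i}-f_{\theta_i'})$, with $\theta_i,\theta_i'\in\Theta$ and $b_i\in\mathbb R$, there are vectors $z_i\in\mathbb R^{ND^n}$ and linear functionals $\Lambda_x$ such that
$$|u_i(x)-\Lambda_xz_i|\le N2^{-D}\max_j|u_j(x)|\qquad(x\in\mathcal X).$$

*Proof:* (a) At any point of $\Theta$, the germs $t_0f_\theta(x)-t_1$, with $x\in\mathcal X$ and $|t_0|,|t_1|\le1$, form a tame set. Each $g_i$ is a multiple of one of them. Lemma 1 and the identity theorem give $g_i=\sum_lQ_{il}g_{i_l}$ on a polydisc about that point. The polydisc, the number of terms and a bound on $|Q_{il}|$ are independent of the collection. Cover $\Theta$ by finitely many such polydiscs and pool the selected members.

(b) At any point of $\mathcal X$, the germs in $x$ of $f_\theta-f_{\theta'}$ form a tame set. In the same way, $u_i=\sum_lQ_{il}u_{i_l}$ with $|Q_{il}|\le C_0$ on a fixed polydisc. On the concentric polydisc of half the radius, Cauchy's estimates show that $Q_{il}$ is within $C_0n2^{n-D}$ of its Taylor polynomial $T_{il}$ of degree less than $D$ in each variable.

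Cover $\mathcal X$ by finitely many of the smaller polydiscs. Let $z_i$ list the real and imaginary parts of the coefficients of $T_{il}$, for all $l$ and all these polydiscs. For $x\in\mathcal X$, choose a polydisc containing it. Then $\operatorname{Re}\sum_lT_{il}(x)u_{i_l}(x)$ is a linear function $\Lambda_xz_i$ of $z_i$, and the estimate follows for $N$ large enough. ∎

The idea of replacing a weighted ensemble by one member or a sparse vote appears in [10] for classification. The numbers $s_i$ below are sensitivities in the sense of [12].

***Lemma 3:*** Let $C=32N^4$ and $c=(3mN)^{-1/n}\ln2$, with $N$ as in Lemma 2. With the constants (6), inequality (5) can be satisfied for every $M\ge m$ and every finitely supported distribution on $\Theta$.

*Proof:* Let the atoms be $\theta_i$, with masses $\rho_i>0$, and write $f_i=f_{\theta_i}$. Put
$$D=\lfloor(M/(3mN))^{1/n}\rfloor,\qquad \nu=ND^n.$$
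Then $\Gamma\ge1+16N^42^{-D}$. Call $M$ *small* if $2^D<8N^2$, and *large* otherwise. For small $M$ we have $\Gamma\ge2N^2$. For large $M$ we have $D\ge1$ and $\nu+2\le\lfloor M/m\rfloor$.

*Convex criterion.* Put $d(x,y)=\sum_i\rho_i|f_i(x)-y|$. By monotonicity and Jensen's inequality, it suffices to obtain
$$|\hat f(x)-y|\le\Gamma d(x,y)\qquad\text{for all }x,y.\tag{8}$$
Let $s_i$ be the least number such that $|f_i(x)-y|\le s_id(x,y)$ for all $x,y$. Then $1\le s_i\le1/\rho_i$, where the first inequality follows by letting $y\to\infty$. Choose $(x_i,y_i)$ with $d(x_i,y_i)>0$ such that
$$g_i(\theta)=\frac{f_\theta(x_i)-y_i}{d(x_i,y_i)}$$
satisfies $|g_i(\theta_i)|\ge s_i/2$. Since $\sum_j\rho_j|g_i(\theta_j)|=1$ for every $i$, Lemma 2(a) gives
$$\sum_i\rho_is_i\le2N\sum_{l=1}^N\sum_i\rho_i|g_{i_l}(\theta_i)|=2N^2.$$
Some atom, which we label $1$, therefore has $s_1\le2N^2$. For small $M$, take $\hat f=f_1$.

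For large $M$, put $b_i=s_i+s_1$ and $u_i=(f_i-f_1)/b_i$. Then $|u_i(x)|\le d(x,y)$ for all $x,y$, and $\sum_i\rho_ib_i\le4N^2$. Take $z_i$ and $\Lambda_x$ from Lemma 2(b). Carathéodory's theorem in $\mathbb R^{\nu+1}$ gives a probability vector $\omega$, with at most $\nu+2$ nonzero entries, such that
$$\sum_i\omega_i(b_i,b_iz_i)=\sum_i\rho_i(b_i,b_iz_i).$$
Let $\hat f=\sum_i\omega_if_i$ and $\bar f=\sum_i\rho_if_i$. Then
$$|\hat f(x)-\bar f(x)|=\Big|\sum_i(\omega_i-\rho_i)b_i[u_i(x)-\Lambda_xz_i]\Big|\le8N^32^{-D}d(x,y).$$
Since $|\bar f(x)-y|\le d(x,y)$, this proves (8).

*General criterion.* By monotonicity, it suffices to obtain
$$\rho\{j:\ |f_j(x)-y|\ge|\hat f(x)-y|/\Gamma\}\ge1/K\qquad\text{for all }x,y.\tag{9}$$
Call atom $i$ *good* if
$$\rho\{j:\ N|f_j(x)-y|\ge|f_i(x)-y|\}\ge\frac1{2N}\qquad\text{for all }x,y.$$
For every other atom, choose a pair $(x_i,y_i)$ at which this fails. Necessarily $f_i(x_i)\ne y_i$, so we can put $g_i(\theta)=[f_\theta(x_i)-y_i]/[f_i(x_i)-y_i]$. Since $g_i(\theta_i)=1$, Lemma 2(a) places all these atoms in $N$ sets $\{N|g_{i_l}|\ge1\}$. Each of these sets has mass below $1/(2N)$. Hence the good atoms have total mass above $1/2$. For small $M$, any good atom satisfies (9).

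For large $M$, let atom $1$ be good, and apply Lemma 2(b) to $u_i=f_i-f_1$ for the good atoms $i$. The centerpoint theorem [17] gives $z\in\mathbb R^\nu$ such that every closed half-space containing $z$ carries at least a fraction $1/(\nu+1)$ of the mass of these $z_i$. In particular, $z$ lies in their convex hull. Write $z=\sum_i\omega_iz_i$ as a convex combination with at most $\nu+1$ terms, and set $\hat f=\sum_i\omega_if_i$.

Fix $x,y$, and put
$$\hat e=\hat f(x)-y,\qquad A=\max_{i\text{ good}}|f_i(x)-y|.$$
If $A>N|\hat e|$, the good atom attaining $A$ shows that the set in (9) has mass at least $1/(2N)$.

Suppose instead that $A\le N|\hat e|$, and assume $\hat e\ge0$, the other sign being symmetric. The good atoms with $\Lambda_xz_i\ge\Lambda_xz$ have mass at least $1/(2\nu+2)\ge1/(2M)$. Since $\max_j|u_j(x)|\le2A$, each of them satisfies
$$f_i(x)-y\ge\hat e-4N2^{-D}A\ge(1-4N^22^{-D})\hat e\ge\hat e/\Gamma.$$
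The last step uses $(1-u)^{-1}\le1+2u$ for $0\le u\le1/2$. Thus (9) holds in both cases. ∎

A tree of exponential-weights rules such as (4) is the algorithmic chaining of [11]. We need a bound for it that has no term growing with time.

***Lemma 4:*** For every sequence of stored samples, every $t_0$ and every $\theta\in\Theta$,
$$\sum_{t\le t_0}\int\ell_t\,d\rho_t\le(1+\lambda)\Big[\sum_{t\le t_0}\ell_t(\theta)+\frac{11Pr}\lambda\Big].$$

*Proof:* Since $|\tanh|\le1$ and $|\tanh'|\le1$, the oscillation of $\ell_t$ on a cell of level $j$ is at most $r2^{-j}$. Take nested cells $S_0\supset S_1\supset\cdots$ containing $\theta$, and put
$$A_j=\sum_{t\le t_0}\ell_t\big(S_{\min(j,j_t)}\big).$$
The left side of the lemma is $A_0$.

Fix $j$ and an index $t$ with $j_t>j$. Let $Z\ge0$ take the value $\ell_t(S')$ with probability $\pi_t(S')$, where $S'$ runs over the children of $S_j$. Then $EZ=\ell_t(S_j)$. Put $\chi_t(\eta)=\ln Ee^{-\eta Z}$, and let $E_\eta$ denote expectation after tilting by $e^{-\eta Z}$. The mean $E_\eta Z$ is nonincreasing in $\eta$, so for $\eta\ge0$,
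$$\chi_t''(\eta)=\operatorname{Var}_\eta Z\le E_\eta(Z-\min Z)^2\le r2^{-j}E_\eta Z\le r2^{-j}EZ.$$
It follows that
$$\chi_t(\eta_j)\le-\eta_j(1-\alpha_j)\ell_t(S_j),\qquad \alpha_j=\lambda2^{-j/2}/8.$$
By (4), the sum of the $\chi_t(\eta_j)$ over $t\le t_0$ with $j_t>j$ telescopes to
$$\ln\Big(2^{-P}\sum_{S'}e^{-\eta_j\sum_t\ell_t(S')}\Big)\ge-P\ln2-\eta_j\sum_t\ell_t(S_{j+1}).$$
The terms with $j_t\le j$ are nonnegative and are the same in $A_j$ and $A_{j+1}$. Therefore
$$(1-\alpha_j)A_j\le A_{j+1}+\frac{P\ln2}{\eta_j}.\tag{10}$$

We have $\sum_j\alpha_j\le\lambda/2$, so $\prod_j(1-\alpha_j)^{-1}\le(1-\lambda/2)^{-1}\le1+\lambda$. Also $\sum_jP\ln2/\eta_j\le10Pr/\lambda$. Finally, for $j=j_{t_0}$,
$$A_j\le\sum_{t\le t_0}\Big[\ell_t(\theta)+\frac r{t^2}\Big]\le\sum_{t\le t_0}\ell_t(\theta)+2r,$$
and $2r\le Pr/\lambda$. Iterating (10) proves the lemma. ∎

*Proof of Theorem 1:* Lemma 3 shows that step 2 is possible. The hidden weights of $\hat f$ are taken from members of $\Theta$, and their output weights are multiplied by convex coefficients. This gives the bounds on the weights.

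If sample $t$ is stored at time $k$, then (5) gives $\psi(|e(k)|/\Gamma)\le K\int\ell_t\,d\rho_t$, and $\ell_t(\theta)=\psi(|\mu_\theta(k)|)$. Sum over $U_T$, apply Lemma 4, and add the nonnegative terms with $k\notin U_T$ to the right side. This gives (7). ∎

We now turn to optimality. Fix $\bar y>0$ and $1\le p<\infty$. Let $\gamma_p(M)$ be the infimum of those $\gamma\ge0$ for which some law of width $M$ and some finite constant $C_0$ satisfy
$$\sum_{k=1}^T|e(k)|^p\le\gamma^p\min_{\theta\in\Theta}\sum_{k=1}^T|\mu_\theta(k)|^p+C_0\tag{11}$$
for all $T$ and all data with $X(k)\in\mathcal X$ and $|y(k)|\le\bar y$. The competing laws may use arbitrary real weights and unlimited memory.

***Theorem 2:*** If $1\le M<m$, then $\gamma_p(M)=\infty$. If $M\ge m$, then
$$1+\frac1pe^{-C'M^{1/n}}\le\gamma_p(M)\le1+Ce^{-cM^{1/n}},\tag{12}$$
where $c,C$ are the constants of Theorem 1 and $C'$ depends only on $n$ and $R$.

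*Proof:* *Upper bound.* Take $h=0$. Let $\psi(u)=u^p$ on $[0,\bar y+mB]$, continued along its tangent beyond this interval. This criterion is convex and Lipschitz, and all arguments of $\psi$ in (7) lie in the interval. Hence (11) holds with $\gamma^p=(1+\lambda)\Gamma^p$, and $\lambda$ can be arbitrarily small.

For both lower bounds we use the substitution of [20]. At $x=b/D$, where $D$ and the entries of $b$ are nonnegative integers and $D\ge1$,
$$\tanh(w_j\cdot x)=\frac{u_j^b-1}{u_j^b+1},\qquad u_{ji}=e^{2w_{ji}/D},\quad u_j^b=\prod_iu_{ji}^{b_i}.\tag{13}$$

*The case $M<m$.* Use inputs $(t,0,\dots,0)$. Choose scalar weights $0<w_1<\dots<w_m<R$ and $0<v_j<\min(B,\bar y/m)$.

The $2m$ functions $\tanh(w_jt)$ and $v_jt\operatorname{sech}^2(w_jt)$ are linearly independent on $[0,1]$. Indeed, a linear relation would continue meromorphically. If $j$ is the largest index occurring in it, then at $t=\mathrm i\pi/(2w_j)$ the two functions of index $j$ have poles of different orders, while those of smaller index are holomorphic.

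We can therefore choose $2m$ rational points at which the map from the weights to the network values has an invertible Jacobian. So the value vectors of reference networks bounded by $\bar y$ contain an open subset of $\mathbb R^{2m}$.

By (13), the value vectors of all networks of width $M$ form a semialgebraic set of dimension at most $2M<2m$. Such a set is nowhere dense [22]. Hence there are a reference network $f_\theta$, bounded by $\bar y$, and $\varepsilon>0$ such that every network of width $M$ differs from $f_\theta$ by at least $\varepsilon$ at one of these points. At each time, present such a point for the current model, with $y(k)=f_\theta(X(k))$. Then $\mu_\theta(k)=0$ and $|e(k)|\ge\varepsilon$ for all $k$, so (11) fails for every $\gamma$.

*The lower bound in (12).* Put $E=M(n+1)$ and $D=\lfloor(2E)^{1/n}\rfloor+1$, so that $D^n>2E$. We use the grid $x_b=b/D$, $b\in\{1,\dots,D\}^n$, and proceed in three steps.

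*Step 1.* We show that the convex hull of the vectors $\pm(\tanh(w\cdot x_b))_b$, $w\in[-R,R]^n$, contains the cube $[-\sigma,\sigma]^{D^n}$, where $\sigma=e^{-C_1D}$ and $C_1=C_1(n,R)>0$. By comparing support functions, it suffices to prove that
$$\beta:=\max_{w\in[-R,R]^n}|H(w)|\ge\sigma,\qquad H(w)=\sum_b\xi_b\tanh(w\cdot x_b),$$
whenever $\|\xi\|_1=1$.

Let $\varrho=\min(R,\pi/(4n))$. Since $|\tanh z|\le\tan|z|$ for $|z|\le\pi/4$, we have $|H|\le1$ on the complex polydisc of radius $\varrho$. The two-constants theorem [21] gives an absolute $\vartheta\in(0,1)$ with the following property: a holomorphic function bounded by $1$ on a disc, and by $\beta\le1$ on its real diameter, is bounded by $\beta^\vartheta$ on the concentric disc of half the radius. Applying this to one variable at a time gives $|H|\le\beta^{\vartheta^n}$ on the polydisc of radius $\varrho/2$.

For odd $i$, the $i$th Taylor coefficient $\tau_i$ of $\tanh$ satisfies
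$$|\tau_i|=2(2/\pi)^{i+1}\sum_{l\ge0}(2l+1)^{-i-1}\ge(2/\pi)^i.$$
The coefficient of $w^\alpha$ in $H$ is $\tau_{|\alpha|}(|\alpha|!/\alpha!)\sum_b\xi_bx_b^\alpha$. Cauchy's estimates therefore give
$$\Big|\sum_b\xi_bx_b^\alpha\Big|\le(\pi/\varrho)^{|\alpha|}\beta^{\vartheta^n}\qquad(|\alpha|\text{ odd}).\tag{14}$$

Consider the polynomial
$$Q_b(x)=\frac{Dx_1}{b_1}\prod_{i=1}^n\ \prod_{\substack{1\le l\le D\\ l\ne b_i}}\frac{D^2x_i^2-l^2}{b_i^2-l^2}.$$
It is odd, has degree at most $2nD$, equals one at $x_b$, and vanishes on the rest of the grid. We have
$$\prod_{l\ne b_i}|b_i^2-l^2|\ge[(b_i-1)!(D-b_i)!]^2\ge(D/2e)^{2(D-1)},$$
so the absolute values of its coefficients sum to at most $D(8e^2)^{nD}$. Apply (14) to $\xi_b=\sum_{b'}\xi_{b'}Q_b(x_{b'})$ and sum the absolute values over $b$. This gives
$$1\le D^{n+1}(8e^2)^{nD}(\pi/\varrho)^{2nD}\beta^{\vartheta^n},$$
and hence $\beta\ge e^{-C_1D}$.

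*Step 2.* We find a point of this cube that is far from all networks of width $M$, by Warren's counting method [18]. In the form given in [19], Warren's bound says that $q\ge E$ real polynomials of degree at most $d_0$ in $E$ variables have at most $(8ed_0q/E)^E$ sign patterns in $\{-,0,+\}^q$.

Put $d_0=MnD+1$ and $I=\lceil8ed_0D^n\rceil$. Divide each side of the cube into $I$ equal intervals. After clearing the positive denominators in (13), comparing a network value with a division point amounts to finding the sign of a polynomial of degree at most $d_0$ in the $E$ variables $(u,v)$. There are $D^n(I-1)\ge E$ such polynomials, and different open subcubes give different sign patterns. The value vectors of networks of width $M$ therefore meet at most
$$(8ed_0D^nI)^E\le I^{2E}<I^{D^n}$$
open subcubes.

The center of a subcube that they miss is at distance at least $\varepsilon=\sigma/I$ from all of them in the maximum norm. Since $I$ is bounded by a polynomial in $D$, we have $e^{-C_2M^{1/n}}\le\varepsilon\le1$, with $C_2=C_2(n,R)$.

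*Step 3.* Choose $0<v\le B$ with $v(1+2p/\varepsilon)\le\bar y$, and put $Y=2pv/\varepsilon$. Networks of width $M$ are closed under scaling. So Steps 1 and 2 give a finite convex combination $\bar f=\sum_i\rho_if_i$ of reference networks $f_i(x)=\pm v\tanh(w_i\cdot x)$ that differs from every network of width $M$ by at least $v\varepsilon$ somewhere on the grid.

At time $k$, present such a grid point $x$ for the current model. Set $y(k)=\bar f(x)\pm Y$, on the side of $\bar f(x)$ opposite to $\hat y(k)$. Then $|y(k)|\le\bar y$ and
$$|e(k)|^p\ge(Y+v\varepsilon)^p=Y^p\Big(1+\frac{\varepsilon^2}{2p}\Big)^p\ge Y^pe^{\varepsilon^2/4}.$$

On the other hand, $|f_i(x)-y(k)|=Y(1+Z_i)$, where $Z_i=\mp[f_i(x)-\bar f(x)]/Y$. Under $\rho$, the $Z_i$ have mean zero and range at most $\varepsilon/p\le1$. Hoeffding's lemma gives
$$\sum_i\rho_i|f_i(x)-y(k)|^p\le Y^p\sum_i\rho_ie^{pZ_i}\le Y^pe^{\varepsilon^2/8}.$$
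The minimum in (11) is therefore at most $TY^pe^{\varepsilon^2/8}$. Letting $T\to\infty$ gives $\gamma^p\ge e^{\varepsilon^2/8}$. Thus $\gamma\ge1+\varepsilon^2/(8p)$, which proves (12). ∎

*Remark 1:* For bounded outputs, take the criterion used in the upper bound above with $p=2$. The dead zone is then $e^2(k)\le\Gamma^2h$, and (7) gives
$$\limsup_{T\to\infty}\frac1T\sum_{k=1}^Te^2(k)\le\Gamma^2\Big[h+(1+\lambda)\limsup_{T\to\infty}\min_{\theta\in\Theta}\frac1T\sum_{k=1}^T\mu_\theta^2(k)\Big].\tag{15}$$
Compared with (1), the Taylor remainder is absent, the peak is replaced by a mean, and any $h\ge0$ is allowed. If the plant is a reference network without noise and $h=0$, then $\sum_ke^2(k)<\infty$, even for $M=m$. We do not claim that $\Gamma\le1+\kappa$ when $M=m$.

*Remark 2:* Take $\psi(u)=(u-\delta)_+$ and $h>0$. Suppose that $\sum_k(|\mu_\theta(k)|-\delta)_+<\infty$ for some $\theta\in\Theta$. Every update adds more than $h$ to the left side of (7), so there are finitely many updates. The weights are then eventually constant, and $|e(k)|\le\Gamma(\delta+h)$ from that time on.

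*Remark 3:* The proof of Theorem 1 uses the activation only through joint real analyticity in $(\theta,x)$ and the oscillation bound $r2^{-j}$. With adjusted constants, it holds for any activation that is real-analytic on $\mathbb R$, and with bounded biases. The lower bounds are proved only for (3), with inputs ranging over the whole cube.

*Remark 4:* The constants $c$ and $C$ come from compactness and may be very unfavorable. The distribution $\rho_t$ has up to $(2t^2)^P$ atoms, and step 2 is a global search. The theorems describe what a network of fixed width can achieve. They do not improve the guarantee for the inexpensive gradient law of [1] itself.

## IV. Application Study

We apply the results analytically to the blender (2); no plant data are used. Let $y(k)$ be the measured value of $\Delta$. Suppose that on each day a feasible recipe is chosen for which the ideal term in (2), added to $\hat y(k)$, equals a target gravity $a^*(k)$. The measured gravity then satisfies
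$$a_f(k)-a^*(k)=-e(k).$$
The recipe depends on the current weights. Theorem 1 still applies, because it holds for every data sequence. In particular, for bounded outputs, (15) bounds the mean square deviation from the target in closed loop.

If off-specification product is charged in proportion to the deviation, take $\psi(u)=u$ and $h=0$. Then, without any bound on the outputs,
$$\sum_{k=1}^T|a_f(k)-a^*(k)|\le(1+\lambda)\Gamma\Big[\min_{\theta\in\Theta}\sum_{k=1}^T|\mu_\theta(k)|+\frac{11Pr}\lambda\Big].$$

Finally, suppose that some reference network is accurate to within $\delta$ except on $F_T$ of the first $T$ days, when the analyzer may report anything. Take $\psi(u)=\min\{1,(u-\delta)_+/\delta'\}$ with $\delta'>0$, and take $h=0$ and $\lambda=1$. Then (7) gives
$$\#\{k\le T:\ |a_f(k)-a^*(k)|\ge\Gamma(\delta+\delta')\}\le2CM\,(F_T+11Pr).$$
Each faulty record thus costs a bounded number of large deviations, whatever its size. Each of these three guarantees uses the law tuned to its own criterion.

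## V. Conclusion

For bounded inputs and a known box of reference weights, a tanh network of fixed width can be updated so that its weights stay bounded and its cumulative error is controlled by that of the best reference network. No linearization remainder or excitation condition is needed. For bounded outputs, a deterministic law can have finite $\ell^p$ gain exactly when $M\ge m$. For fixed $p$, the optimal gain exceeds one by $\exp(-\Theta(M^{1/n}))$ as $M\to\infty$. Explicit constants and an inexpensive law with the same guarantees are left open.
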